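\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{task}{Task}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\UA}{\mathcal{U}_{\mathcal{A}}}
\newcommand{\UDI}{\mathrm{UDI}}
\newcommand{\LDI}{\mathrm{LDI}}
\newcommand{\Clim}[1]{C^{\mathrm{lim},\mathcal{A}}_{#1}}

\title{Structured Complexity Prediction for Weakly Noisy\\
Quantum States by Direct Overlap Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating the circuit complexity of a noisy quantum state from copies of it is
a natural learning problem. \citet{wu2025} formalized it as Structured
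Complexity Prediction (SCP), and their main theorem states that SCP can be
solved at polynomial quantum and classical cost. Their argument combines a
kernel approximation of circuit families, classical shadows, and a regret bound
for Bayesian optimization. In this paper we prove the theorem using only the
triangle inequality and Hoeffding's inequality. The loss that defines SCP need
only be evaluated at vertices of a simplex, where it is a difference of
directly measurable probabilities. The proof applies to every $n$-qubit state.
For accuracy $\epsilon$ and failure probability $\delta$ it uses
$O(\epsilon^{-2}\log n\,\log(n/(\epsilon\delta)))$ copies, whatever the depth
and noise of the circuit that prepared the state.
\end{abstract}

\section{Introduction}

The complexity of a quantum state can be measured by the size of the smallest
circuit that distinguishes it almost perfectly from the maximally mixed state
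\citep{brandao2021}. For noiseless random circuits, the growth of this and
related measures with depth has been studied in detail
\citep{brandao2021,haferkamp2022}. Physical devices, however, produce mixed
states, and an observer may hold copies of such a state without knowing how it
was made.

\citet{wu2025} approached this setting through learning. They compare the
unknown state $\rho$ with $N$ reference states, prepared by depth-$R$ circuits
of a fixed architecture, by means of a loss $\Lcal_R$ that depends on a weight
vector $\beta$. Their SCP task asks whether the loss is at most $\epsilon$ for
every $\beta$ from some depth below $\log n$ onwards, or at least $2\epsilon$
for every $\beta$ at all depths up to $\log n$. Their main result (Theorem~2
there) says that, for weakly noisy states of depth $\tilde R=O(\log n)$, this
task has an algorithm of cost $\mathrm{poly}(n,\tilde R,1/\epsilon)$. The proof
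runs through Taylor expansions of circuits, kernel regression, Rademacher
complexity, classical shadows and Gaussian-process optimization. We ask:
\emph{how much of this does the theorem require?}

None of it is required. The loss is the absolute value of a linear function of
$\beta$, so its maximum over the simplex is attained at one of the $N$
vertices. Moreover, its value at any single vertex already separates the two
cases of the task. At a vertex, the loss is determined by overlaps with one
reference state, and we measure these by running that state's circuit backwards
and counting all-zero outcomes, as in \citet{havlicek2019}. The whole proof
consists of Lemma~\ref{lem:vertex} and Section~\ref{sec:guarantee}. The result,
Theorem~\ref{thm:main}, drops the assumptions on depth and noise and lowers the
number of copies from polynomial to polylogarithmic in $n$. It also finds the
least depth at which the maximal loss is small, which is the additional output
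of the original algorithm.

We take SCP as defined in Task~1 of the published (ICLR 2025) paper, to whose
numbering we refer throughout. This is a promise problem about the loss. The
accompanying upper bound on circuit complexity is recovered in
Lemma~\ref{lem:complexity}. A negative answer, from any algorithm for the task,
does not by itself give a lower bound on circuit complexity;
Appendix~\ref{app:meaning} explains why.

\section{Theoretical Background}

We first fix notation for circuits and noisy states. Let $n\ge2$, let $\log$
have base two, and put $D=\lfloor\log n\rfloor$. An \emph{architecture} $\Acal$
specifies the positions of $L=\mathrm{poly}(n)$ two-qubit gates in a layer that
connects all $n$ qubits. For $R\ge1$, the set $\UA(R)$ consists of the circuits
with $R$ such layers and arbitrary gates in those positions.

\begin{definition}[Weakly noisy state, \citealp{wu2025}]
A state is weakly noisy if it is obtained from $|0^n\rangle$ by
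$\tilde R\le\mathrm{polylog}(n)$ unitary layers, each followed by a fixed Pauli
channel with error rate $O(1/n)$.
\end{definition}

The only outside result that the main proof uses is the following.

\begin{fact}[\citealp{hoeffding1963}]\label{fact:hoeffding}
In $m$ independent trials, the frequency of an event differs from its
probability by $t$ or more with probability at most $2e^{-2mt^2}$.
\end{fact}

\section{Problem Statement}

The learner receives copies of an unknown $n$-qubit state $\rho$, one at a
time. As in Task~1 of \citet{wu2025}, it has an ideal quantum computer. The
quantity that motivates the task is the following.

\begin{definition}[Limited-structured complexity, \citealp{wu2025}]
\label{def:complexity}
We write $\Clim{\epsilon}(\rho)\le LR$ if some $U\in\UA(R)$ satisfies
\[
 \bigl|\langle0^n|U^\dagger\rho\,U|0^n\rangle-2^{-n}\bigr|
 \ \ge\ 1-2^{-n}-\epsilon .
\]
\end{definition}

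The task replaces the search over all of $\UA(R)$ by a loss built from finitely
many circuits, which we now describe.

\section{Quantum Learning Task and Algorithm}

For each depth $R$ the learner has a list of \emph{reference circuits}
$U_1,\dots,U_N\in\UA(R)$, with output states
$P_i=U_i|0^n\rangle\langle0^n|U_i^\dagger$. We suppress their dependence on
$R$. \citet{wu2025} let the learner draw $LRn^2\log n/\epsilon^2$ circuits at
random. Our argument holds for every outcome of the draw, so we regard the
lists as arbitrary and fixed. Repeating a circuit does not affect the task, so
we give the lists for $R\le D$ the common length
$N=\lceil LDn^2\log n/\epsilon^2\rceil$. Any other polynomial length would do.

\subsection{Metric Construction}

Let $\Delta$ be the set of probability vectors in $\mathbb{R}^N$, with vertices
$e_1,\dots,e_N$. For $q,\beta\in\Delta$, the loss of \citet{wu2025} is
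\begin{equation}\label{eq:loss}
 \Lcal_R(q,\beta)=\Bigl|\sum_{i=1}^N q_i\Tr\bigl[M(\beta)(P_i-\rho)\bigr]\Bigr|,
 \qquad M(\beta)=\sum_{j=1}^N\beta_jP_j .
\end{equation}
Their definition of the loss treats $q$ as given, whereas their Lemmas~1 and~2
quantify over $q$. We cover both conventions by letting $q$ range over a set
$Q$, which is either a single known vector at each depth or all of $\Delta$.
(Appendix~\ref{app:conventions} comments on further conventions.) Put
\[
 \Lambda_R=\max_{q\in Q}\,\max_{\beta\in\Delta}\Lcal_R(q,\beta),
 \qquad
 \lambda_R=\max_{q\in Q}\,\min_{\beta\in\Delta}\Lcal_R(q,\beta).
\]

\begin{definition}[Decision intervals, \citealp{wu2025}]
$\UDI(\epsilon)$ is the largest interval of depths $[u,\infty)$ on which
$\Lambda_R\le\epsilon$, and $\LDI(\epsilon)$ is the largest initial interval of
depths on which $\lambda_R\ge2\epsilon$. Either may be empty.
\end{definition}

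In place of these optimization problems we use a score. Fix
$k\in\{1,\dots,N\}$ and set
\begin{equation}\label{eq:score}
 G_{ij}=\Tr(P_iP_j),\qquad f_j=\Tr(\rho P_j),\qquad
 S_R=\max_{j\le k}\,\max_{q\in Q}\,\Bigl|\sum_{i=1}^N q_iG_{ij}-f_j\Bigr| .
\end{equation}
The choice $k=1$ is the cheapest, and $k=N$ gives the maximal loss exactly.

\begin{lemma}\label{lem:vertex}
For every $k$ we have $\lambda_R\le S_R\le\Lambda_R$. If $k=N$, then
$S_R=\Lambda_R$.
\end{lemma}

\begin{proof}
Since $\sum_iq_i=1$, Eq.~\eqref{eq:loss} reads
$\Lcal_R(q,\beta)=\bigl|\sum_j\beta_j\bigl(\sum_iq_iG_{ij}-f_j\bigr)\bigr|$.
Hence $S_R=\max_{q\in Q}\max_{j\le k}\Lcal_R(q,e_j)$. For each $q$, the inner
maximum lies between $\min_\beta\Lcal_R(q,\beta)$ and
$\max_\beta\Lcal_R(q,\beta)$, which gives the first claim. The second follows
from $\Lcal_R(q,\beta)\le\sum_j\beta_j\Lcal_R(q,e_j)\le\max_j\Lcal_R(q,e_j)$.
\end{proof}

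The next lemma is not needed to solve the task. It turns a small score into a
complexity bound, and since $S_R\le\Lambda_R$ it contains Lemma~1 of
\citet{wu2025}.

\begin{lemma}\label{lem:complexity}
If $Q=\Delta$ and $S_R\le t$, then $\Clim{t}(\rho)\le LR$.
\end{lemma}

\begin{proof}
Take $j=1$ and $q=e_1$ in Eq.~\eqref{eq:score}. As $G_{11}=1$, we get
$f_1\ge1-t$, so $U_1$ satisfies Definition~\ref{def:complexity}.
\end{proof}

\subsection{Learning Task Statement}

\begin{task}[$\mathrm{SCP}(\Acal,\epsilon)$, \citealp{wu2025}]\label{task:scp}
Given $\Acal$, $\epsilon\in(0,1)$ and copies of $\rho$, answer as follows.
\begin{enumerate}
\item \textbf{(Completeness)} Answer \texttt{True} if $\UDI(\epsilon)$ contains
a depth smaller than $\log n$.
\item \textbf{(Soundness)} Answer \texttt{False} if $\LDI(\epsilon)$ contains
$D=\lfloor\log n\rfloor$.
\item In all other cases either answer is allowed.
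\end{enumerate}
\end{task}

\subsection{Quantum Learning Algorithm}

Suppose we apply $U_j^\dagger$ to a state $\sigma$ and measure in the
computational basis. The outcome $0^n$ then has probability
\begin{equation}\label{eq:test}
 \langle0^n|U_j^\dagger\sigma U_j|0^n\rangle=\Tr(\sigma P_j).
\end{equation}
We call this \emph{test $j$}, and say that $\sigma$ \emph{passes} if the
outcome is $0^n$. Thus $\rho$ passes with probability $f_j$, and $P_i$, which
the learner prepares by running $U_i$, passes with probability $G_{ij}$.
Algorithm~\ref{alg:main} substitutes the observed frequencies into the score.
It has a resolution parameter $\gamma$; for Task~\ref{task:scp} alone, take
$\gamma=\epsilon$ and $k=1$.

\begin{algorithm}[ht]
\caption{Structured complexity prediction from overlaps}\label{alg:main}
\KwIn{copies of $\rho$; the reference circuits and $Q$;
$\epsilon,\delta\in(0,1)$; $\gamma\in(0,\epsilon]$; $k\in\{1,\dots,N\}$}
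\KwOut{\texttt{True} together with a depth $\hat R$, or \texttt{False}}
Set $m=\lceil 8\gamma^{-2}\ln(2Dk(N+1)/\delta)\rceil$\;
For each $R\le D$ and $j\le k$, run test $j$ on $m$ copies of $\rho$ and on $m$
copies of each $P_i$, and record the passing frequencies $\hat f_j$ and
$\hat G_{ij}$\;
For each $R\le D$, compute $\hat S_R$ from Eq.~\eqref{eq:score} with
$\hat f,\hat G$ in place of $f,G$, and \emph{accept} $R$ if
$\hat S_R\le\epsilon+\gamma/2$\;
If some depth is accepted, return \texttt{True} and the least accepted depth
$\hat R$; otherwise return \texttt{False}\;
\end{algorithm}

\section{Theoretical Performance Guarantee}\label{sec:guarantee}

\begin{theorem}\label{thm:main}
Let $\rho$ be any $n$-qubit state. For any reference circuits and either choice
of $Q$, the following both hold with probability at least $1-\delta$.
\begin{enumerate}
\item Algorithm~\ref{alg:main} solves $\mathrm{SCP}(\Acal,\epsilon)$.
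\item If it returns a depth $\hat R$, then $\Lambda_R>\epsilon$ for all
$R<\hat R$. Moreover, $\Lambda_{\hat R}<\epsilon+\gamma$ when $k=N$, and
$\Clim{\epsilon+\gamma}(\rho)\le L\hat R$ when $Q=\Delta$.
\end{enumerate}
The algorithm measures $Dkm$ copies of $\rho$, one at a time, and uses
$O(LD^2kNm)$ quantum and classical operations. For $\gamma=\epsilon$ its total
cost is therefore $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.
\end{theorem}

Restricting $\rho$ to weakly noisy states of depth $\tilde R=O(\log n)$ gives
Theorem~2 of \citet{wu2025}. The next two subsections contain the proof.

\subsection{Correctness and Sample Complexity}

The algorithm records $Dk(N+1)$ frequencies. By Eq.~\eqref{eq:test} and
Fact~\ref{fact:hoeffding}, each has error $\gamma/4$ or more with probability
at most $2e^{-m\gamma^2/8}\le\delta/(Dk(N+1))$. So with probability at least
$1-\delta$, all errors are smaller than $\gamma/4$. Assume this from now on.

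Since every $q\in Q$ is a probability vector, at each depth $R\le D$ we have
\[
 |\hat S_R-S_R|\ \le\ \max_{i\le N,\,j\le k}|\hat G_{ij}-G_{ij}|
 +\max_{j\le k}|\hat f_j-f_j|\ <\ \gamma/2 .
\]
Together with Lemma~\ref{lem:vertex} and $\gamma\le\epsilon$, this gives
\begin{equation}\label{eq:chain}
 \Lambda_R\le\epsilon
 \ \Longrightarrow\ S_R\le\epsilon
 \ \Longrightarrow\ R\text{ is accepted}
 \ \Longrightarrow\ S_R<\epsilon+\gamma
 \ \Longrightarrow\ \lambda_R<2\epsilon .
\end{equation}
In the completeness case some $R\le D$ has $\Lambda_R\le\epsilon$. That depth
is accepted, and the answer is \texttt{True}. In the soundness case every
$R\le D$ has $\lambda_R\ge2\epsilon$. No depth is accepted, and the answer is
\texttt{False}. This proves item~1.

For item~2, a depth $R<\hat R$ is not accepted, so $\Lambda_R>\epsilon$ by
Eq.~\eqref{eq:chain}. The depth $\hat R$ is accepted, so
$S_{\hat R}<\epsilon+\gamma$, and Lemmas~\ref{lem:vertex}
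and~\ref{lem:complexity} give the two remaining claims.

Only the frequencies $\hat f_j$ consume copies of $\rho$, and they use $Dkm$ in
total.

\subsection{Running Time Analysis}

There are $Dk(N+1)m$ runs of a test. Each applies at most $2LD$ gates and
measures $n=O(L)$ qubits. The reference circuits contain at most $LD^2N$ gates
altogether. Each $\hat S_R$ takes $O(kN)$ arithmetic operations: this is
immediate if $Q$ is a single vector, and for $Q=\Delta$ the triangle inequality
gives $\hat S_R=\max_{i\le N,\,j\le k}|\hat G_{ij}-\hat f_j|$. The total is
$O(LD^2kNm)$, and Theorem~\ref{thm:main} is proved.\hfill$\square$

\medskip
For $k=1$ and $\gamma=\epsilon$, the algorithm uses
\[
 O\Bigl(\frac{\log n}{\epsilon^{2}}\,\log\frac{n}{\epsilon\delta}\Bigr)
 \text{ copies of }\rho
 \qquad\text{and}\qquad
 \tilde O\bigl(L^2n^2/\epsilon^{4}\bigr)\text{ operations},
\]
where $\tilde O$ hides powers of $\log(n/(\epsilon\delta))$. For comparison,
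\citet{wu2025} state a bound of
$O(n^2L\tilde R\log n\log(1/\delta)/\epsilon^4)$ copies, and run their
optimizer for at least $L^2n^4/\epsilon^4$ iterations at each depth they test.

\section{Conclusion}

SCP reduces to estimating overlaps with states whose circuits are known. This
gives an elementary proof that the task is efficiently solvable, for all input
states and with a copy count independent of the preparation depth. The reason
is that the loss involves only the listed reference circuits. Deciding whether
$\rho$ is close to, or far from, the set of \emph{all} outputs of $\UA(R)$ is a
different problem, and we make no claim to solve it.

\appendix

\section{Comparison with Related Works}

The task, the loss and the statement that SCP is efficiently solvable are due
to \citet{wu2025}, and we know of no other proof of that statement. They
describe their objective as linear and remark that other optimizers might
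replace the Bayesian one, but their analysis optimizes it through black-box
queries. Our ingredients are standard. That a convex function on a simplex is
maximized at a vertex is textbook material, and Eq.~\eqref{eq:test} is the
overlap test used for kernel estimation by \citet{havlicek2019}. Our
contribution is the observation that these suffice. The sample lower bound of
\citet{wu2025} (their Theorem~3) is a separate statement that we do not treat.

The two algorithms measure $\rho$ differently. Classical shadows
\citep{huang2020} can be recorded before the reference circuits are chosen,
whereas our tests use those circuits, as the ideal device in the task permits.
Both schemes are nonadaptive and act on single copies. Using the circuits
avoids estimating overlaps from separately measured states, which in general
takes exponentially many copies \citep{anshu2022}.

Testing a state against a whole class of shallow circuits has also been
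studied. \citet{yu2023} give a test based on marginals, with no guarantee of
efficient classical processing. \citet{landau2024} give a polynomial-time test
for constant-depth states on lattices, with a gap in depth between the two
cases. For general circuits, pseudorandom states are an obstacle to estimating
complexity efficiently \citep{bouland2019}. None of these results is used here.

\section{Conventions in the Definition of the Task}\label{app:conventions}

\paragraph{Reference states.}
\citet{wu2025} write $\hat\rho_i$ for a reference state, because their
algorithm accesses it through a classical shadow. The proofs of their Lemmas~1
and~2 use the exact projectors $P_i$ in the loss, and their optimization
subroutine treats values computed from shadows as noisy estimates of the loss.
Eq.~\eqref{eq:loss} follows this usage.

\paragraph{Range of $\beta$.}
Their Theorem~1 imposes $\beta\in[0,1]^N$ and $\sum_j\beta_j=1$, which is
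$\beta\in\Delta$. The inequalities $\lambda_R\le S_R\le\Lambda_R$ use only that
$e_1,\dots,e_k$ are allowed values of $\beta$. Item~1 of
Theorem~\ref{thm:main} therefore holds for any compact range containing these
points, including the whole cube.

\paragraph{Monotonicity.}
Their binary search relies on a predicate that is monotone in $R$.
Algorithm~\ref{alg:main} does not. By Eq.~\eqref{eq:chain}, it answers
\texttt{True} whenever even one depth $R\le D$ has $\Lambda_R\le\epsilon$.

\section{Relation Between the Task and Circuit Complexity}\label{app:meaning}

This appendix is not part of the proof of Theorem~\ref{thm:main}. It records
limits on what an answer to Task~\ref{task:scp} says about
Definition~\ref{def:complexity}.

\paragraph{A negative answer need not be a lower bound.}
Let $\epsilon<1/2$, let $\rho=|0^n\rangle\langle0^n|$, and let every reference
state be $|1^n\rangle\langle1^n|$. The loss is identically $1$, so the task
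requires the answer \texttt{False}. Yet the identity circuit shows that
$\Clim{\epsilon}(\rho)\le L$.

\paragraph{Random reference circuits.}
Lemma~2 of \citet{wu2025} asserts that $\lambda_R>2\epsilon$ implies
$\Clim{\epsilon}(\rho)>LR$ with probability close to one. For independent
Haar-random gates this implication does hold with high probability, but because
its hypothesis is rarely met. In that case the distribution of $P_i$ is
invariant under single-qubit unitaries, so $\mathbb{E}P_i=I/2^n$ and the
following applies.

\begin{fact}
If $P_1,\dots,P_N$ are independent pure states with mean $I/2^n$, then with
probability at least $1-1/(2N\epsilon^2)$ every state $\rho$ has
$\lambda_R<2\epsilon$.
\end{fact}

\begin{proof}
Let $\beta$ be uniform and $X=M(\beta)-I/2^n$. By independence, the
Hilbert--Schmidt norm satisfies $\mathbb{E}\|X\|_2^2=(1-2^{-n})/N$. For any $q$
and $\rho$, the operator $Y=\sum_iq_iP_i-\rho$ is a difference of two states,
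so $\Tr Y=0$ and $\|Y\|_2\le\sqrt2$. Hence
$\Lcal_R(q,\beta)=|\Tr(XY)|\le\sqrt2\,\|X\|_2$. Thus $\lambda_R\ge2\epsilon$
forces $\|X\|_2^2\ge2\epsilon^2$, and Markov's inequality finishes the proof.
\end{proof}

For such lists the soundness case rarely arises. Theorem~\ref{thm:main} does
not rely on this, since it holds for every list.

\paragraph{A promise gap is necessary.}
An earlier arXiv version of \citet{wu2025} posed the task as deciding, with no
gap, whether $\Clim{\epsilon}(\rho)\le LR$ for some $R<\log n$. The published
version keeps this as the interpretation of the two answers. That exact problem
cannot be solved from any bounded number of copies. Take $n\ge3$,
$\epsilon=n^{-2}$, and the globally depolarized states
$\rho_p=(1-p)|0^n\rangle\langle0^n|+pI/2^n$. At every depth, the left side of
Definition~\ref{def:complexity} has maximum $(1-p)(1-2^{-n})$. The property
therefore holds exactly when $p\le p_0=\epsilon/(1-2^{-n})$. For small $h>0$,
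the states $\rho_{p_0}$ and $\rho_{p_0+h}$ are both weakly noisy and have
opposite answers. Their $s$-fold tensor powers are within trace distance $sh$,
which tends to zero with $h$ for any fixed number $s$ of copies.

\end{document}
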